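# Tight Time-Space Trade-offs for Leak-Robust Comparison in Population Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *comparison* problem, $n$ anonymous agents interacting in random pairs must decide which of two catalytic states is more common. The two counts differ by a constant factor, and together may form only an $\varepsilon$ fraction of the population. A robust protocol must succeed from every initial configuration, while an adaptive adversary corrupts one agent with probability $\gamma$ per step. Alistarh, Töpfer and Uznański left an exponential gap between the upper and lower bounds on the number of states, and their lower bound covers only stationary protocols.

We determine the number of states for leak rates $C\log n/\sqrt n\le\gamma\le c\varepsilon$, where $c,C$ are constants. With randomized transitions and constant output error, convergence in parallel time $T\ge C\log(1/\varepsilon)$ takes
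$$\Theta\left(1+\frac{\log(1/\varepsilon)}{\log\big(T/\log(1/\varepsilon)\big)}\right)$$
states. The lower bound makes no structural assumption on the protocol. Its restriction on $\gamma$ is necessary up to a factor $O(\log^2 n)$: if $\gamma\le c/(\sqrt n\log n)$ and $\varepsilon\ge C\sqrt{\log n/n}$, then constantly many states, with transition probabilities depending on $n$, suffice for time $O(\log^2 n)$. For polynomially small $\varepsilon$ and $\gamma$, and protocols that can hold their counts steady up to a small additive error, we prove a lower bound of $\Omega(\log n/\log(2+T/\log n))$ states already at leak rate $1/n$.

## 1 Introduction

Population protocols [AAD+06] describe computation by many identical agents with little memory, which meet in uniformly random pairs. They are a standard abstraction of well-mixed chemistry, where a state is a molecular species. Each species has to be engineered, so a basic question is how many states a task needs if it must be solved quickly.

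**The Robust Comparison Problem.** Alistarh, Töpfer and Uznański [ATU21] introduced *comparison*, which generalizes the *detection* problem of [ADK+17, DK18]. A few agents are catalysts of type $X_0$ or $Y_0$, and the others must report which type is more common. The protocol should be *self-stabilizing*, so that it follows changes of the input. It should also tolerate *leaks*, which are rare, adversarially chosen changes of state.

Their protocol `PopComp` uses $O(\log n)$ states and $O(\log n)$ time. They also sketch a version with
$$O\left(\frac{\log n}{\log(T/\log n)}+\log\log n\right)$$
states and time $T$. From the work of Dudek and Kosowski [DK18] they derive a lower bound of $\Omega((\log\frac{\log n}{\log T})^c)$ states for protocols that become stationary. They point out the exponential gap and ask for better lower bounds.

**Problem Motivation.** These protocols amplify a faint signal along a long chain of states. Is such a chain necessary? Without leaks, an oscillator with $O(1)$ states solves detection in polylogarithmic time [DK18]. A general lower bound must therefore make use of robustness, and it must handle oscillating and chaotic dynamics.

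**Contribution.** Let $\varepsilon$ be the smallest catalyst concentration to be handled, and let $L=\log(1/\varepsilon)$. For leak rates between $C\log n/\sqrt n$ and $c\varepsilon$, and $T\ge CL$, we prove that time $T$ takes $\Theta(1+L/\log(T/L))$ states (Theorem 1). The protocol may use arbitrary transition probabilities.

For example, take $\varepsilon=n^{-1/4}$ and a leak rate in this range. Logarithmic time then takes $\Theta(\log n)$ states, time $\log^2 n$ takes $\Theta(\log n/\log\log n)$ states, and constantly many states force polynomial time.

The lower bound shows that a protocol with too few states can be held near one fixed distribution, whichever sparse input is present. It therefore applies equally to detection, bit broadcast and plurality.

**Analysis.** Brouwer's theorem gives an approximate equilibrium of the mean-field equations. We show that every sparse input has an exact trajectory that stays near this point for time $T$. The key estimate is that $k$ states can amplify a perturbation by at most $(2+T/k)^{O(k)}$, once the unstable modes have been cancelled by the choice of initial condition.

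The main obstacle is that this cancellation could require negative concentrations, as it does for an epidemic at its infection-free equilibrium. We prove that, at our equilibrium, the unstable modes put very little weight on rare states. Finally, the adversary uses its leaks to cancel the scheduler's noise, which has order $n^{-1/2}$, and so keeps the population on the trajectory.

**Extensions.** First, the threshold near $n^{-1/2}$ belongs to the problem itself. For $\gamma\le c/(\sqrt n\log n)$ and $\varepsilon\ge C\sqrt{\log n/n}$, we give a protocol with $O(1)$ states and time $O(\log^2 n)$, whose transition probabilities depend on $n$ (Theorem 4).

Second, we consider the leak rate $1/n$ studied in [ATU21], with any polynomially small input concentration. There we prove an $\Omega(\log n/\log(2+T/\log n))$ lower bound for protocols that are stationary in an additive sense (Theorem 5). This matches the main term of their trade-off.

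**Related Work.** The closest lower bound is that of [DK18]. It needs no leaks and measures stationarity multiplicatively, so our theorems do not formally contain it. Gąsieniec, Grodzicki and Stachowiak [GGS26], improving on [BBHK22], show that the related adaptive majority problem takes $\Theta(\log\log n)$ states. Their setting has no leaks, and their lower bound uses unanimous outputs. Amir, Aspnes and Lazarsfeld [AAL20] tolerate leaks with $O(1)$ states, for dense inputs and without self-stabilization. The $\Omega(\log n)$ bound of [AAG18] concerns stable exact majority under structural assumptions.

Several of our ingredients are known. D'Archivio and Vacus [DV24] use the zeros of a one-dimensional mean-field drift to prove lower bounds for memoryless agents. The relation between length, gain and delay was studied for linear signalling cascades in [CSD04]. Cancelling unstable modes by integrating them backwards in time is the Lyapunov–Perron method. The power of about $\sqrt n$ adaptive corruptions per round is familiar from randomized consensus [BB98].

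## 2 System Model and Problem Statement

**Population Protocols.** Among the $n$ agents, $x$ are in state $X_0$ and $y$ are in state $Y_0$. These *catalysts* never change state. The pair $(x,y)$ is the *input*, and its concentration is $\rho=(x+y)/n\le 1/2$. The other $n'=(1-\rho)n$ agents are *workers*. Each worker has one of $k$ states, and each state has output $X$ or $Y$.

An interaction picks a uniformly random ordered pair of distinct agents, the initiator and the responder. The workers among them receive new worker states, drawn from a distribution that depends only on the two old states. The protocol may depend on $n$ and on the problem parameters, but not on the input.

**Leaks.** With probability $1-\gamma$, a step is an interaction. Otherwise, an adversary who knows the input and the history may move one worker to any worker state. An *idle* adversary never does so. Each step takes $1/n$ units of (parallel) time.

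**The Comparison Problem.** Fix constants $C_0>1$ and $0<\delta\le1/3$, and let $1/n\le\varepsilon\le1/4$. An input is *admissible* if $\rho\ge\varepsilon$ and $\max(x,y)\ge C_0\min(x,y)$. A protocol *solves $(\varepsilon,\gamma)$-comparison in time $T$* if, at each time $t\ge T$, the expected fraction of workers with the wrong output is at most $\delta$. This must hold for every admissible input, initial configuration and adversary.

Throughout, $n$ is large, logarithms are natural, $L=\log(1/\varepsilon)$, and "w.h.p." means with probability $1-O(1/n)$. Constants may depend on $C_0$ and $\delta$.

**Drift.** For an adapted process $f$, write $\mathcal Df=n\,\mathbb E[f_{t+1/n}-f_t\mid\text{history}]$. We use the following standard estimate repeatedly.

**Lemma 1 (Barrier).** *For every $B$ there is $C$ such that the following holds for $b\ge C\sqrt{\log n/n}$. Let $f_0\le0$, and let $\bar t\le n$ be a stopping time. Suppose that before $\bar t$ each step changes $f$ by at most $B/n$, and that $\mathcal Df\le-b$ whenever $0\le f\le b$. Then, with probability at least $1-n^{-2}$, we have $f_t\le b$ for all $t\le\bar t$.*

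*Proof.* By Hoeffding's lemma, $\exp(2bnf/B^2)$ is a supermartingale while $f\in[0,b]$. Each entry into this interval from below occurs at a value at most $B/n\le b/2$. It leads to an exit above $b$ with probability at most $\exp(-b^2n/B^2)$. Take a union bound over the at most $n^2$ entry times. ∎

## 3 The Time-Space Trade-off

### 3.1 Guarantees

**Theorem 1.** *There are constants $c,C>0$ such that, if $C\log n/\sqrt n\le\gamma\le c\varepsilon$ and $T\ge CL$, the least number of states needed to solve $(\varepsilon,\gamma)$-comparison in time $T$ is*
$$\Theta\left(1+\frac{L}{\log(T/L)}\right).$$

Let $Z_t$ be the empirical distribution of the workers' states at time $t$. The lower bound follows from a statement that does not mention the task.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Consider a protocol with $k$ states, and suppose that*
$$(2+T/k)^{Ck}\le1/\varepsilon\le n\qquad\text{and}\qquad\gamma\ge C\log n/\sqrt n .$$
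*Then there is a distribution $z^*$ such that every input with $\rho\le\varepsilon$ has an initial configuration and an adversary for which, w.h.p.,*
$$\|Z_t-z^*\|_1\le\sqrt\varepsilon+\gamma\qquad\text{for all }t\le T.$$

### 3.2 The `Relay` Algorithm

The upper bound uses a variant of the level chains of [ADK+17, ATU21], together with the output counter of [ATU21]. Unlike `PopComp`, it gives no priority to shorter chains. This makes adaptive leaks easy to analyze.

**Algorithm Description.** The parameters are a probability $p$, a number of levels $s$, and a constant $H$. A worker holds a *tag* in $\{N,X_1,\dots,X_s,Y_1,\dots,Y_s\}$ and a counter in $\{-H,\dots,H\}$. Agents of type $X_i$ or $Y_i$, including catalysts, have *color* $X$ or $Y$ respectively. Workers tagged $N$ are *neutral*. Only the responder changes state, as follows.

1. If the initiator is $X_0$ or $Y_0$, the tag becomes $X_1$ or $Y_1$ respectively.
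2. If the initiator is $X_i$ or $Y_i$ with $1\le i<s$, a neutral responder becomes $X_{i+1}$ or $Y_{i+1}$ respectively.
3. If the initiator is a worker, a colored responder becomes neutral with probability $p$.
4. The counter increases by one if the initiator has color $X$, and decreases by one if it has color $Y$. It is truncated at $\pm H$.

The output is $X$ exactly when the counter is positive.

**Theorem 3.** *There are constants $c,C>0$ such that, if $\varepsilon\ge C\sqrt{\log n/n}$, $\gamma\le c\varepsilon$ and $T\ge CL$, then `Relay` with suitable parameters solves $(\varepsilon,\gamma)$-comparison in time $T$ with $O(1+L/\log(T/L))$ states.*

### 3.3 Extensions and Discussion

**Below the threshold.** The next result shows that Theorem 2 fails for slightly smaller leak rates.

**Theorem 4.** *There are constants $c,C>0$ such that, if $\varepsilon\ge C\sqrt{\log n/n}$ and $\gamma\le c/(\sqrt n\log n)$, then $(\varepsilon,\gamma)$-comparison is solvable in time $O(\log^2n)$ with $O(1)$ states. The transition probabilities depend on $n$.*

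Take $\varepsilon=n^{-1/4}$ and let $T$ be a large multiple of $\log^2n$. The state complexity then rises from $O(1)$ to $\Theta(\log n/\log\log n)$ as $\gamma$ increases from $c/(\sqrt n\log n)$ to $C\log n/\sqrt n$.

**Stationary protocols.** Call a protocol *$\alpha$-stationary* at leak rate $\gamma$ if some input with $\rho\le n^{-\alpha}$ has a configuration $Z_0$ with the following property. Against every adversary, with probability at least $1-n^{-\alpha}$,
$$\|Z_t-Z_0\|_1\le n^{-\alpha}\qquad\text{for all }t\le n^\alpha .$$
One such input and one such configuration suffice.

**Theorem 5.** *Fix $0<\alpha\le1/4$. Let $1/n\le\gamma\le n^{-\alpha}$ and $\varepsilon\le n^{-\alpha}/2$. Every protocol that is $\alpha$-stationary at leak rate $\gamma$ and solves $(\varepsilon,\gamma)$-comparison in time $T$ has $\Omega_\alpha\big(\log n/\log(2+T/\log n)\big)$ states.*

## 4 Analysis of the Lower Bound

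### 4.1 The Mean-Field Equations

**Notation.** Let $\Delta\subset\mathbb R^k$ be the probability simplex, with vertices $e_i$, and let $\Delta_0$ be the space of vectors with coordinate sum zero. Inequalities between vectors are coordinatewise.

Suppose workers in states $i$ and $j$ meet in random order. Let $Q(e_i,e_j)\in\Delta$ be the law of the new state of a uniformly chosen participant. Extended bilinearly, $Q$ is symmetric, has nonnegative coefficients, and satisfies $\|Q(v,w)\|_1\le\|v\|_1\|w\|_1$.

Let $Se_i\in\Delta$ be the law of the new state of a worker in state $i$ that meets a random catalyst in random order. Define
$$F(z)=2(1-\rho)Q(z,z)+2\rho Sz-2z .$$
Only $\rho$ and $S$ depend on the input. The flow $\dot z=F(z)$ preserves $\Delta$, and $F$ is $6$-Lipschitz on $\Delta$ in the $\ell_1$ norm.

Suppose the adversary's next move would take a worker from state $i$ to state $j$. Counting pairs of agents gives
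$$\mathcal DZ=(1-\gamma)F(Z)+\gamma\tfrac n{n'}(e_j-e_i)+O(1/n),\tag{1}$$
where the error is measured in $\ell_1$ and is uniform in $k$.

### 4.2 The Shadowing Theorem

Our main technical result is deterministic.

**Theorem 6.** *There is an absolute constant $C$ such that, if $(2+T/k)^{Ck}\le1/\varepsilon$, then some $z^*\in\Delta$, depending only on $Q$ and $\varepsilon$, has the following property. For every $\rho\le\varepsilon$ and every column-stochastic $S$, the equation $\dot z=F(z)$ has a solution $z:[0,T]\to\Delta$ with $\|z(t)-z^*\|_1\le\sqrt\varepsilon$ throughout.*

The proof is in Appendix A. We record its two algebraic tools here, since Section 6.2 also uses them. Set
$$G=(2+T/k)^k,\qquad h=\min(1,k/T),\qquad\tau=G^{-13}.$$
Then $G\ge\max(2^k,\,2k,\,T,\,h^{-k})$.

**Lemma 2.** *Let $M$ be a linear map on a complex normed space of dimension at most $k$. If $\|M\|\le10$, $|\lambda|\le10$ and $|\det(\lambda-M)|\ge(h/4)^k$, then $\|(\lambda-M)^{-1}\|\le G^9$.*

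*Proof.* Let $M'=\lambda-M$, and let $d\le k$ be the dimension. Since $\|M'\|\le20$, the coefficient $c_j$ of degree $d-j$ in its characteristic polynomial has modulus at most $\binom dj20^j$. By Cayley–Hamilton,
$$\det(M')\,M'^{-1}=\pm\sum_{j<d}c_jM'^{\,d-1-j},$$
and the right side has norm at most $40^k$. Finally, $40^k(4/h)^k\le G^9$. ∎

Given $z\in\Delta$, call state $i$ *rare* if $z_i<\tau$, and *common* otherwise. Let $P$ be the coordinate projection onto the rare states. Define matrices by
$$Kv=Q(z,v),\qquad J=4K-2I,\qquad J_0=4KP-2I,\qquad Av=Q((I-P)z,Pv).\tag{2}$$
The matrix $K$ is column-stochastic, so $\|J\|_1\le6$ and $J$ preserves $\Delta_0$. Here $J$ is the Jacobian of the input-free dynamics at $z$, and $A$ describes meetings between rare and common states.

**Lemma 3.** *Suppose the spectral radius of $A$ is at most $1/2+h/8$. Then $\|(\lambda-J_0)^{-1}\|_1\le2G^9$ whenever $\operatorname{Re}\lambda\ge h$ and $|\lambda|\le10$.*

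*Proof.* The matrix $4A-2I$ has $\ell_1$ norm at most $6$, and its eigenvalues have real part at most $h/2$. By Lemma 2, its resolvent at $\lambda$ has norm at most $G^9$. The matrix $J_0$ differs from it by the map $v\mapsto4Q(Pz,Pv)$, whose norm is at most $4k\tau\le G^{-9}/2$. A Neumann series gives the claim. ∎

### 4.3 Step Two: Steering the Population

*Proof of Theorem 2.* The hypothesis gives $k\le\log n$ and $T\le n$. Take $z^*$ and the trajectory $z(\cdot)$ from Theorem 6. Start in a configuration closest to $z(0)$, and let
$$E_t=Z_t-z((1-\gamma)t)\in\Delta_0 .$$

When a leak occurs and $E\ne0$, the adversary moves a worker from a state $i$ maximizing $E_i$ to a state $j$ minimizing $E_j$. Such a worker exists, because $E_i>0$ and the trajectory is nonnegative.

We have $E_i-E_j\ge\|E\|_\infty$, and each step changes $E$ by $O(1/n)$ in $\ell_1$. Hence (1) gives
$$\mathcal D\|E\|_2^2\le12\|E\|_\infty\|E\|_1-2\gamma\|E\|_\infty+O(1/n).$$
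Put $b=\gamma/(24\sqrt k)$, which is a large multiple of $\sqrt{\log n/n}$ or more. If $b\le\|E\|_2\le2b$, then $\|E\|_1\le\gamma/12$. By concavity of the square root and $\|E\|_\infty\ge\|E\|_2/\sqrt k$,
$$\mathcal D\|E\|_2\le-\frac{\gamma}{2\sqrt k}+O\Big(\frac1{nb}\Big)\le-b .$$
Initially $\|E\|_2\le\sqrt k/n'\le b$. Lemma 1, applied to $\|E\|_2-b$, shows that w.h.p. $\|E_t\|_1\le\gamma/12$ for all $t\le T$. ∎

*Proof of Theorem 1.* The upper bound is Theorem 3.

For the lower bound, round $T$ up to an integer and suppose that $(2+T/k)^{Ck}\le1/(2\varepsilon)$ for a large $C$. Apply Theorem 2, with $2\varepsilon$ in place of $\varepsilon$, to the inputs $(\lceil\varepsilon n\rceil,0)$ and $(0,\lceil\varepsilon n\rceil)$. In both executions, $\|Z_T-z^*\|_1\le1/10$ w.h.p. For one of the two inputs, at least half the mass of $z^*$ has the wrong output. The expected error on that input exceeds $1/3$, a contradiction.

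Therefore $k\log(2+T/k)=\Omega(L)$. For $k\le L$ we have
$$k\log(2+T/k)\le k\log(2+T/L)+k\log(L/k)\le k\log(2+T/L)+\sqrt{kL}.\tag{3}$$
So either $k=\Omega(L)$ or $k\log(2+T/L)=\Omega(L)$, and each case gives the claim. ∎

## 5 Analysis of the `Relay` Algorithm

It suffices to bound the error at one time $T_0\le T$ from an arbitrary start, since the argument can be restarted at time $t-T_0$ for any $t\ge T$. Assume $x\ge C_0y$; the other case is symmetric.

**Notation.** Choose $q$ with $1/(1+C_0)<q<1/2$, and let $\beta=q-1/(1+C_0)$. Give weight $1-q$ to color $Y$, weight $-q$ to color $X$, and weight $0$ to neutral workers. The total weight of the catalysts, divided by $n$, is a number $d\le-\beta\rho$.

Call the population *biased* if its total weight is at most zero. This means that at most a $q$ fraction of the colored agents have color $Y$. Let $r_t$ be the fraction of all agents that are colored, including catalysts.

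### 5.1 The Output Counter

**Lemma 4.** *There are constants $H,\Gamma,c'$ such that, for $T_0\le\min(c'/\gamma,n^{3/4})$, the following implication holds w.h.p. If the population is biased throughout some interval $[t_1,T_0]$ with $\int_{t_1}^{T_0}r_t\,dt\ge\Gamma$, then at most a $\delta/2$ fraction of the workers have the wrong output at time $T_0$.*

*Proof.* Let $\omega=\sqrt{(1-q)/q}$ and $\mu=1-2\sqrt{q(1-q)}>0$. Let $\Phi$ be the average over workers of $\omega^{-m}$, where $m$ is the worker's counter. The fraction of wrong outputs is at most $\Phi$.

In a biased population, responding to a random colored agent replaces $\omega^{-m}$ by a value with mean at most $(1-\mu)\omega^{-m}+\omega^{-H}$. Thus
$$\mathcal D\Phi\le r(\omega^{-H}-\mu\Phi)+O(\gamma+1/n).$$
Choose $H$ so that $\omega^{-H}\le\mu\delta/16$. The first term is then at most $-\mu\delta r/16$ whenever $\Phi\ge\delta/8$.

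Take $c'$ small. By Azuma's inequality, w.h.p. the error terms and the martingale part of $\Phi$ together contribute at most $\delta/8$ over every subinterval of $[0,T_0]$. Since $\Phi\le\omega^H$, the choice $\Gamma=32\omega^H/(\mu\delta)$ forces $\Phi$ below $\delta/8$ at some time in $[t_1,T_0]$. After the last such time, it stays below $\delta/2$. ∎

The proof uses only rule 4, so the lemma also applies in Section 6.1.

### 5.2 The Level Counts

*Proof of Theorem 3.* Let $\min(1/256,\sqrt\varepsilon)\le p\le1/256$ and
$$s=\lceil2\log(9/\varepsilon)/\log(1/p)\rceil .$$
Then $s\log(2/p)=O(L)$. We work on a time horizon of length $O(L/p)=O(1/\varepsilon)=O(\sqrt n)$.

Let $D_j$ be the total weight of the workers at levels $1,\dots,j$, divided by $n$, with $D_0=0$. Let $a=1-r$ and $\kappa=\rho+p(1-\rho)\ge p$. Rules 1–3 give
$$\mathcal DD_j=(1-\rho)d+aD_{j-1}-\kappa D_j+O(\gamma+1/n).\tag{4}$$
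The catalyst term appears for every $j$, and it dominates the leaks when $c$ is small.

**The population becomes biased.** Put $b=\beta\rho/6$ and $\varphi_j(t)=(2/p)^{j-1}e^{-pt/2}$. Suppose $D_{j-1}\le\varphi_{j-1}+b$ and $D_j\ge\varphi_j$. Since $\varphi_{j-1}=p\varphi_j/2$, equation (4) gives
$$\mathcal D(D_j-\varphi_j)\le-\beta\rho/3+\varphi_{j-1}+b-p\varphi_j+p\varphi_j/2=-b .$$
The processes $\max(D_j-\varphi_j,-1)$ start at values at most zero and have increments $O(1/n)$. Apply Lemma 1 to each of them, stopping when any one exceeds $b$.

W.h.p., $D_s\le\varphi_s+b$ throughout. After time $t_1=O(L/p)$ we have $\varphi_s\le b$. From then on $d+D_s<0$, so the population is biased.

**Colored agents are plentiful.** We claim that in any given window of length $s/p+1$, w.h.p. $\int r\,dt\ge1/16$. If $\rho\ge p$, this follows from $r\ge\rho$. So let $\rho<p$, whence $\kappa\le2p$.

Let $M_j$ be the number of workers at levels $1,\dots,j$, divided by $n$, with $M_0=0$. Equation (4) also holds with all colored weights set to one. While $r\le1/2$, it gives
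$$\mathcal DM_j\ge\rho/3+M_{j-1}/2-2pM_j .$$
Measure time from the start of the window. Put $b'=\rho/9$ and
$$\psi_j(t)=2b'e^{-2pt}\frac{(t/2)^j}{j!}\qquad(j\ge1).$$
Then $\dot\psi_1\le b'-2p\psi_1$, and $\dot\psi_j=\psi_{j-1}/2-2p\psi_j$ for $j\ge2$.

Stop when $r>1/2$ or when some $\psi_j-M_j$ exceeds $b'$. Before then all $\psi_j\le2$, so the increments of $\psi_j-M_j$ are $O(1/n)$. Moreover, $\mathcal D(\psi_j-M_j)\le-b'$ whenever $M_j\le\psi_j$. By Lemma 1, w.h.p. $M_s\ge\psi_s-b'$ until $r$ exceeds $1/2$. But
$$\psi_s(s/p)\ge2b'(2e^2p)^{-s}\ge2b'p^{-s/2}\ge2 .$$
So $r$ exceeds $1/2$ within time $s/p$. It changes by at most $1/n$ per step, so it stays above $1/4$ for a further $1/4$ time unit. This proves the claim.

**Choice of parameters.** Constantly many windows after $t_1$ give $\int r\,dt\ge\Gamma$. Thus Lemma 4 applies at time $T_0=C_1L/p$, for a constant $C_1$. Its condition $\gamma T_0\le c'$ holds for small $c$, since $T_0=O(1/\varepsilon)$.

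Finally, take
$$p=\min\{1/256,\ \max\{C_1L/T,\sqrt\varepsilon\}\}.$$
For large $C$ this gives $T_0\le T$ and $s=O(1+L/\log(T/L))$. The protocol has $(2s+1)(2H+1)$ states. ∎

## 6 Extensions

### 6.1 Extension 1: Constant space below the threshold

We prove Theorem 4 by replacing the level chain with a single epidemic, which a slow oscillator switches on and off. Oscillators were first used for such tasks in [DK18]. Our oscillator has an unstable equilibrium, and the adversary is now too weak to hold it there.

**Protocol.** A worker has a tag in $\{N,X,Y\}$, a counter governed by rule 4, and six bits $u,u_1,u_2,v,v_1,v_2\in\{\pm1\}$. A responder that meets a catalyst takes its color. When a worker responds to another worker, its tag changes as follows:

- if it is neutral and has $u=1$, it copies the initiator's tag;
- if it is colored, it becomes neutral with probability $1/2$.

In such a meeting the responder also *ticks*, independently, with probability $\nu=1/(12\log n)$. Let $u',v'$ be the initiator's bits, and let $\eta$ be a small constant. A tick sets
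$$(u,v)\leftarrow\begin{cases}(\operatorname{maj}(u_1,u_2,u'),\operatorname{maj}(v_1,v_2,v'))&\text{with probability }3\eta,\\(-v',u')&\text{with probability }\eta,\\(u',v')&\text{otherwise.}\end{cases}$$
It then sets $(u_1,u_2,v_1,v_2)\leftarrow(u',u_1,v',v_1)$.

Let $w=(U,V)$ be the average of $(u,v)$ over the workers. Call an interval of length $1/\nu$ *low* if $U\le-1/3$ throughout, and *high* if $U\ge1/3$ throughout.

**Lemma 5.** *Fix a constant $m$. From any configuration, with probability at least $1-\delta/3$, there are $m$ alternations of low and high intervals within time $O(\log^2n)$.*

*Proof.* Let $\xi_1,\xi_2,\xi_3$ be the averages of $u_1-U$, $u_2-U$ and $u_1u_2-U^2$. Define three more coordinates in the same way for $v$, giving $\xi\in\mathbb R^6$.

The majority of bits $b_1,b_2,b_3\in\{\pm1\}$ is $(b_1+b_2+b_3-b_1b_2b_3)/2$. Taking $n'$ ticks as the unit of time, the mean-field equations are therefore
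$$\dot U=\eta\big(\tfrac12U-\tfrac32U^3-V+O(|\xi|)\big),\qquad\dot V=\eta\big(\tfrac12V-\tfrac32V^3+U+O(|\xi|)\big),$$
$$\dot\xi_1=-\xi_1-\dot U,\qquad\dot\xi_2=\xi_1-\xi_2-\dot U,\qquad\dot\xi_3=U\xi_1-\xi_3-2U\dot U,$$
and likewise for the other three coordinates. Consequently,
$$\langle w,\dot w\rangle\ge\eta\big(\tfrac12|w|^2-\tfrac32|w|^4\big)-O(\eta)|w||\xi|,\qquad\langle\xi,\dot\xi\rangle\le-\tfrac14|\xi|^2+O(\eta)|\xi|(|w|+|\xi|).\tag{5}$$

**Leaving the equilibrium.** We use a logarithmic potential, as does [GGS26, Lemma 2.4] in a leak-free setting. Put
$$\Psi=|w|^2-\sqrt\eta\,|\xi|^2,\qquad\Theta=|w|^2+|\xi|^2+1/n .$$
Suppose $|w|\le1/2$. For small $\eta$, (5) gives $\dot\Psi\ge\frac\eta8(|w|^2+|\xi|^2)$.

In one tick, the expected changes of $w$ and $\xi$ equal $\dot w/n'$ and $\dot\xi/n'$, up to $O(1/n^2)$. The responder's bit $u$ changes with probability at least $(1-4\eta)(1-U^2)/2\ge1/4$. The squared increments therefore contribute at least $(1-O(\sqrt\eta))/n'^2$ to the expected change of $\Psi$. Hence a tick increases $\Psi$ by $\Omega(\Theta/n)$ in expectation.

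A step is a tick with probability between $\nu/5$ and $\nu$, and any step changes $\Psi$ by $O(\sqrt\Theta/n)$. Leaks contribute $O(\gamma\sqrt\Theta)=O(c\nu\Theta)$ to the drift. For small $c$ we obtain
$$\mathcal D\Psi=\Omega(\nu\Theta),\qquad n\,\mathbb E[(\Psi_{t+1/n}-\Psi_t)^2\mid\text{history}]=O(\nu\Theta/n).$$

Let $\chi(x)=\operatorname{arsinh}(nx/M)$ for a large constant $M$. Then $\chi'(x)=(x^2+M^2/n^2)^{-1/2}$ and $|\chi''|\le(n/M)\chi'$. Over one step, $\chi'$ varies by at most a factor of two. Taylor's theorem gives
$$\mathcal D\chi(\Psi)=\Omega(\nu\Theta\chi'(\Psi))=\Omega(\nu),$$
since $1/\chi'(\Psi)\le(M+1)\Theta$. As $|\chi(\Psi)|=O(\log n)$, the expected time until $|w|>1/2$ is $O(\log^2n)$. By Markov's inequality, this happens within time $O(\log^2n)$ with probability at least $1-\delta/4$.

**Rotation.** Start the mean-field equations from the point reached. By (5), $|\xi|=O(\eta)$ from time $O(\log(1/\eta))$ onwards, and until then $w$ moves by only $O(\eta\log(1/\eta))$. After that, (5) keeps $|w|\ge0.4$. The angular velocity is
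$$\frac{U\dot V-V\dot U}{|w|^2}=\eta\left(1+\frac{3UV(U^2-V^2)}{2|w|^2}+O(\eta)\right)\ge\frac\eta5 .$$
Also $|\dot w|=O(\eta)$. For small $\eta$, each revolution thus contains a unit interval with $U\le-0.35$ and a unit interval with $U\ge0.35$.

The protocol runs these equations at a speed between $\nu/3$ and $\nu$. Over time $O(1/\nu)$, leaks displace the averages by $O(\gamma/\nu)=o(1)$. By Azuma's inequality, the martingale terms are w.h.p. $o(1)$ as well. Grönwall's inequality shows that the protocol follows the solution to within $o(1)$ for any constant number of revolutions. ∎

*Proof of Theorem 4.* Use the notation of Section 5, and let $D$ be the workers' total weight divided by $n$. Now let $a$ be the fraction of agents that are neutral and have $u=1$, so that $(1+U)/2-r\le a\le(1+U)/2$. With $\kappa=(1+\rho)/2$,
$$\mathcal DD=(1-\rho)d+(a-\kappa)D+O(\gamma+1/n).\tag{6}$$
Put $b=\beta\rho/12$. The intervals found in Lemma 5 begin at stopping times, so Lemma 1 applies within each of them, with $t$ measured from its beginning.

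In a low interval, $a-\kappa\le-1/6$. Lemma 1, applied to $D-e^{-t/6}$, shows that $D\le2b$ at the end of the interval. At all times, $\mathcal DD\le-b$ when $D\in[2b,3b]$. A second application therefore keeps $D\le3b$ from then on, and the population stays biased.

In a high interval, $a-\kappa\ge1/12$ while $r\le1/18$. Equation (6) with unit weights then gives $\mathcal Dr\ge\rho/4+r/12$. Lemma 1, applied to $\rho e^{t/12}-r$, shows that $r$ exceeds $1/18$ during the interval. Each high interval thus adds a constant to $\int r\,dt$.

Take $m$ large and apply Lemma 4 with $T_0=O(\log^2n)$. The expected error is at most $\delta/2+\delta/3+o(1)$. ∎

### 6.2 Extension 2: Stationary protocols

At leak rate $1/n$ the adversary cannot cancel unstable modes. Instead, we show that a stationary protocol with few states has no fast unstable mode.

*Proof of Theorem 5.* We may assume that $T$ is an integer and $T\ge\log n$. Suppose that $k\le c\log n/\log(2+T/\log n)$ for a sufficiently small $c=c(\alpha)$. By (3), with $\log n$ in place of $L$, the quantity $G$ is at most an arbitrarily small power of $n$. Also $G\ge\log n$ and $h=k/T$. Implicit constants below may depend on $\alpha$, but not on $c$.

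Put $\theta=n^{-\alpha}$. Let $z$ be the configuration witnessing stationarity, and call $\{Z:\|Z-z\|_1\le\theta\}$ *the ball*. Define the matrices (2) at $z$. Steps 1–3 use the witnessing input.

**Step 1: $z$ is almost an equilibrium.** Let $F_0(z)=2Q(z,z)-2z$. Run the protocol from $z$ for one time unit with an idle adversary. Throughout, $\mathbb E\|Z_t-z\|_1\le3\theta$. Taking expectations in (1) gives $\|F_0(z)\|_1=O(\theta)$.

Hence, for any input with $\rho\le\theta$ and an idle adversary,
$$\mathcal DZ=J(Z-z)+g(Z)+O(1/n),\qquad\|g(Z)\|_1=O(\theta+\|Z-z\|_1^2),\tag{7}$$
where $g$ is $O(\theta)$-Lipschitz on the ball.

**Step 2: the spectral radius $\varrho$ of $A$ is at most $1/2+h/8$.** Suppose not. Take a nonnegative left Perron eigenvector $f$ of $A$ with largest entry $1$. Since $A=AP$, it vanishes on the common states. Let $\Xi=n'f\cdot Z$.

In an interaction, let *loss* and *gain* be the sums of $f$ over the participating workers before and after. The expected loss is $2\Xi/n$. In the ball, $(I-P)Z\ge(1-\theta/\tau)(I-P)z$. Counting only meetings between a rare and a common state,
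$$\mathbb E[\text{gain}]\ge(1-\theta)(1-\theta/\tau)\,2\varrho\cdot\frac{2\Xi}n\ge(1+h/8)\,\mathbb E[\text{loss}].$$

Let the adversary use every leak to move a worker from a common state to a state with $f_i=1$. In the ball such a worker exists. Put $M=100/h$. We use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, together with $(\text{gain}-\text{loss})^2\le2(\text{gain}+\text{loss})$ and $\gamma n\ge1$. These give
$$\mathcal D\log(\Xi+M)\ge\frac{h\Xi/16+1/2}{\Xi+M}\ge\frac h{200}.$$
The process therefore leaves the ball in expected time $O(\log n/h)=o(1/\theta)$, contradicting stationarity.

**Step 3: there is no fast unstable mode.** Let $\lambda$ be an eigenvalue of $J$ on $\Delta_0$ with largest real part $\Lambda$. Apply Cauchy's formula on the boundary of $[-7,\Lambda+h]\times[-7,7]\subset\mathbb C$, and bound the resolvent by Lemma 2. This gives
$$\|e^{Jt}|_{\Delta_0}\|_1\le G^{O(1)}e^{\Lambda t}\qquad(0\le t\le 8T/\alpha+1).\tag{8}$$
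We claim that $\Lambda\le\alpha\log n/(8T)$. Suppose otherwise, so that in particular $\Lambda\ge h$.

*The mode is excited by noise.* Choose $f\in\mathbb C^k$ with $\|f\|_\infty=1$, $f\cdot z=0$, and $f\cdot Jv=\lambda f\cdot v$ for all $v\in\Delta_0$. Since $Jz=2F_0(z)+2z$, we have $f^{\mathsf T}J=\lambda f^{\mathsf T}+O(\theta)$ entrywise. As $J-J_0=(J+2I)(I-P)$, it follows that
$$f^{\mathsf T}(\lambda-J_0)=(\lambda+2)f^{\mathsf T}(I-P)+O(\theta).$$
By Step 2 and Lemma 3, some common state $i$ has $|f_i|\ge G^{-O(1)}$.

In the ball, when a worker in state $i$ meets a random worker, the expected change of $n'f\cdot Z$ is
$$2f\cdot Q(e_i,Z)-f_i-f\cdot Z+O(1/n)=\lambda f_i/2+O(\theta).$$
Such a meeting has probability $\Omega(\tau)$. With an idle adversary, the overall mean increment of $f\cdot Z$ is $O(\theta/n)$ by (7). So each increment of $f\cdot Z$ has conditional variance at least $G^{-O(1)}/n^2$.

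*The noise grows.* Run two independent copies from $z$ with idle adversaries, until time $t_*=(\log n)/\Lambda$, rounded up to a step. Let $u_t\in\Delta_0$ be their difference. Let $\zeta_t$ be its martingale increments, set to zero once either copy has left the ball. With probability at least $1-2\theta$ neither copy leaves, and then (7) gives
$$u_t=\sum_{t'<t}e^{J(t-t'-1/n)}\Big(\zeta_{t'}+\tfrac1nO(\theta\|u_{t'}\|_1+1/n)\Big).\tag{9}$$
By (8) and Azuma's inequality in each coordinate, w.h.p. the sum of the $\zeta$ terms has norm at most $G^{O(1)}e^{\Lambda t}/\sqrt n$ for all $t\le t_*$. Since $\theta G^{O(1)}=o(1)$, equation (9) then gives $\|u_t\|_1\le G^{O(1)}e^{\Lambda t}/\sqrt n$.

Define
$$\mathcal M=\sum_{t<t_*}e^{-\lambda(t+1/n)}f\cdot\zeta_t .$$
Apply $e^{-\lambda t_*}f$ to (9) at time $t_*$. The left side has modulus at most $2/n$. So $|\mathcal M|\le\theta G^{O(1)}/\sqrt n$ with probability at least $1-3\theta$.

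Azuma's inequality also gives $\mathbb E|\mathcal M|^4\le G^{O(1)}/n^2$. By Cauchy–Schwarz, $\mathbb E|\mathcal M|^2\le\sqrt\theta\,G^{O(1)}/n$. But the variances in the first time unit alone give $\mathbb E|\mathcal M|^2\ge G^{-O(1)}/n$. This contradiction proves the claim.

**Step 4: the input has no effect.** Take any input with $\rho\le\theta$ and an idle adversary, and start in a configuration closest to $z$. By Step 3, the norm in (8) is at most $G^{O(1)}\theta^{-1/8}$ on $[0,T]$. Expanding (7) as in (9), we obtain w.h.p., for all $t\le T$,
$$\|Z_t-z\|_1\le G^{O(1)}\theta^{-1/8}\Big(\theta+\max_{t'<t}\|Z_{t'}-z\|_1^2\Big).$$
By induction, $\|Z_t-z\|_1\le\sqrt\theta$ throughout. This holds for both inputs $(\lceil\varepsilon n\rceil,0)$ and $(0,\lceil\varepsilon n\rceil)$. As in the proof of Theorem 1, the protocol fails on one of them. ∎

## 7 Conclusion and Future Work

When leaks exceed the scheduler's noise by a logarithmic factor and remain a small constant factor below the input, a chain of amplifying states is optimal for self-stabilizing comparison. No oscillator or other nonlinear mechanism saves more than a constant factor in the number of states.

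Three questions remain open. The first is the state complexity for leak rates between $c/(\sqrt n\log n)$ and $C\log n/\sqrt n$. The second is whether our upper bounds can be achieved with deterministic transitions, which the lower bounds already cover. The third is whether a version of Theorem 5 holds with no leaks at all.

## Appendix A: Proof of Theorem 6

We have $\varepsilon\le G^{-C}$. Every exponent written $O(1)$ below is absolute and independent of $C$, which is chosen last.

**The equilibrium.** By Brouwer's theorem, there is $z^*\in\Delta$ with
$$z^*=(1-\varepsilon)Q(z^*,z^*)+\varepsilon\,(1/k,\dots,1/k).$$
All its coordinates are positive, and
$$\|Q(z^*,z^*)-z^*\|_1\le2\varepsilon,\qquad Q(z^*,z^*)\le(1+2\varepsilon)z^* .\tag{10}$$
Define the matrices (2) at $z^*$. Besides the $\ell_1$ norm, we use the relative norm
$$\|v\|_*=\max_i|v_i|/z_i^* .$$
Since $K$ is nonnegative and $Kz^*=Q(z^*,z^*)$, (10) gives $\|K\|_*\le2$. Hence $\|J\|_*\le10$.

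By symmetry and nonnegativity of $Q$,
$$2Az^*=2Q((I-P)z^*,Pz^*)\le Q(z^*,z^*)\le(1+2\varepsilon)z^* .$$
Thus $\|A\|_*\le1/2+\varepsilon\le1/2+h/8$, and Lemma 3 applies.

**Splitting the spectrum.** Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $J$, all of modulus at most $6$. By Chebyshev's theorem, a monic real polynomial of degree $k$ has modulus at least $(h/4)^k$ somewhere in every interval of length $h$. Choose $\sigma\in[h,2h]$ with
$$\prod_j|\sigma-\operatorname{Re}\lambda_j|\ge(h/4)^k .$$
Let $\mathcal C_-$ and $\mathcal C_+$ be the positively oriented boundaries of the rectangles $[-7,\sigma]\times[-7,7]$ and $[\sigma,7]\times[-7,7]$ in $\mathbb C$.

On their shared side, $|\det(\lambda-J)|\ge(h/4)^k$. On the other sides, $|\det(\lambda-J)|\ge1$. By Lemma 2, the resolvent $R(\lambda)=(\lambda-J)^{-1}$ has norm at most $G^9$ on both contours, *in both norms*. Define
$$W_\pm(t)=\frac1{2\pi i}\oint_{\mathcal C_\pm}e^{\lambda t}R(\lambda)\,d\lambda .$$
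These matrices are real and preserve $\Delta_0$. They satisfy $\dot W_\pm=JW_\pm$ and $W_+(0)+W_-(0)=I$. Since $e^{\sigma T}\le e^{2k}\le G^3$,
$$\|W_-(t)\|_1,\ \|W_+(-t)\|_1\le G^{O(1)}\qquad(0\le t\le T).\tag{11}$$

**Unstable modes are small on rare states.** We claim that
$$\|W_+(-t)v\|_*\le G^{O(1)}\|v\|_1\qquad(t\ge0).\tag{12}$$
This does not follow from (11), because coordinates of $z^*$ can be as small as $\varepsilon/k$.

By Lemma 3, $R_0(\lambda)=(\lambda-J_0)^{-1}$ is holomorphic on and inside $\mathcal C_+$, with $\ell_1$ norm at most $2G^9$. The resolvent identity reads
$$R=R_0+4RK(I-P)R_0 .$$
The first term contributes nothing to the integral defining $W_+$.

For the second term, every common coordinate of $z^*$ is at least $\tau$, so $\|(I-P)v\|_*\le\|v\|_1/\tau$. Therefore, on $\mathcal C_+$,
$$\|4RK(I-P)R_0v\|_*\le4\cdot G^9\cdot2\cdot\tau^{-1}\cdot2G^9\,\|v\|_1 .$$
Since $|e^{-\lambda t}|\le1$ there, (12) follows.

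**The trajectory.** Fix $\rho\le\varepsilon$ and $S$. For $z=z^*+u$, write $F(z)=Ju+g(u)$, where
$$g(u)=2\big(Q(z^*,z^*)-z^*\big)+2Q(u,u)+2\rho\big(Sz-Q(z,z)\big).$$
The map $g$ sends $\Delta_0$ to $\Delta_0$. On the ball $\|u\|_1\le\sqrt\varepsilon$, it has norm at most $18\varepsilon$ and Lipschitz constant at most $14\sqrt\varepsilon$.

Consider continuous paths $u:[0,T]\to\Delta_0$ that stay in this ball, with the supremum norm. Define
$$(\mathcal Tu)(t)=\int_0^tW_-(t-t')\,g(u(t'))\,dt'-\int_t^TW_+(t-t')\,g(u(t'))\,dt' .$$
By (11) and $T\le G$, the path $\mathcal Tu$ has norm at most $\varepsilon G^{O(1)}$, and $\mathcal T$ has Lipschitz constant at most $\sqrt\varepsilon\,G^{O(1)}$. For large $C$, the map $\mathcal T$ is therefore a contraction of this set of paths into itself.

Its fixed point satisfies $\dot u=Ju+g(u)$. So $z(t)=z^*+u(t)$ solves $\dot z=F(z)$ and stays within $\sqrt\varepsilon$ of $z^*$.

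It remains to check that $z(t)\in\Delta$. The initial value is
$$u(0)=-\int_0^TW_+(-t')\,g(u(t'))\,dt' .$$
By (12), $\|u(0)\|_*\le\varepsilon G^{O(1)}\le1$. Hence $z(0)$ is nonnegative, and its coordinates sum to one. The flow preserves $\Delta$, so $z(t)\in\Delta$ for all $t\le T$. ∎
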